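\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Da}{D_{aug}}
\newcommand{\Dr}{D_{res}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{The Arithmetic of the Period in Online Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the prime factors of the period affect learning in a periodic Markov decision process (MDP). Consider $S$ states, $A$ actions, fixed transitions of diameter at most $D$, and rewards of period $N$. The worst-case regret over $T$ steps is sublinear if and only if every prime factor of $N$ exceeds $\min\{S,D+1\}$. When they all exceed $L=\min\{S,2D+2\}$, the minimax regret for large $T$ is $\tilde\Theta(\sqrt{(D+NL^2)SAT})$, and the worst-case diameter of the phase-augmented MDP is $\Theta(N(D+L^2))$. For an arbitrary period, only the divisors $q\le L$ of $N$ can enlarge this diameter. Its order is at most $N(D+L^2)$ plus the largest augmented diameter for such a period $q$.
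\end{abstract}

\section{Introduction}
Many control problems involve a system whose dynamics are fixed while its prices or demands follow a cycle. A reinforcement learning (RL) agent must then reach the profitable states at the right point of the cycle. It cannot stop the clock, and it may have no action that lets it wait. The diameter of the Markov decision process (MDP) measures how long it takes to reach a state, but not how long it takes to reach that state on time.

Aniket and Chattopadhyay \cite{ac22} study RL in MDPs of period $N$ by appending the phase to the state. Their algorithm PUCRL2 has regret $\tilde O(\Da SN\sqrt{AT})$, where $\Da$ is the diameter of the augmented MDP. They improve this to $\tilde O(\Da S\sqrt{NAT})$ in \cite{ac23}, and leave the dependence of $\Da$ on $N$ open. Only the size of $N$ is visible in these bounds. We ask whether its \emph{factorization} matters, and find that it decides learnability. With ten states and a given diameter bound, period $23$ admits $\sqrt T$ regret uniformly over all instances, while period $24$ forces linear regret.

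For stationary MDPs, the authors of \cite{jaksch} prove an $\Omega(\sqrt{DSAT})$ lower bound. The algorithms of \cite{zhangji,boone,zamir} attain $\tilde O(\sqrt{HSAT})$, where $H$ bounds the span of the optimal bias. On the augmented MDP they give $\tilde O(\sqrt{HNSAT})$, the best earlier guarantee we know for our problem. It leaves $H$ undetermined.

The difficulty of arriving on time has appeared in the study of adversarial rewards. For deterministic transitions, \cite{dekel} handles it through the cyclic classes of the transition graph. For stochastic transitions, \cite{chandra} assumes a state at which the agent can wait. On the spectral side, the eigenvalue region of $S\times S$ stochastic matrices meets the unit circle only at roots of unity of order at most $S$ \cite{karp}. This suggests that small divisors of $N$ are special, but it does not bound hitting times. We know of no earlier bound on $\Da$ that is uniform over stochastic transitions without a waiting or mixing assumption.

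Our contributions are as follows, with $L=\min\{S,2D+2\}$.
\begin{itemize}
\item For every $N$, we bound $\Da$ and the bias span using only the divisors of $N$ up to $L$ and a term linear in $N$ (Theorem~\ref{thm:diam}). This is the main result.
\item We adapt the algorithm of \cite{zamir} so that it pools transition data across phases. The leading term of the regret falls from $\sqrt{HNSAT}$ to $\sqrt{(H+N)SAT}$ (Theorem~\ref{thm:alg}).
\item We identify exactly which periods allow sublinear regret. When $N$ has no small divisor, we prove matching lower bounds on the diameter and the regret (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}).
\end{itemize}

\section{Problem Formulation}
Let $\mathcal S$ and $\mathcal A$ be finite sets of $S\ge2$ states and $A$ actions. The period $N\ge2$ is known, and the phase at time $t\ge1$ is $n_t=t-1\in\Z_N$. Playing $a$ in state $s$ at phase $n$ yields a reward in $[0,1]$ with mean $r((s,n),a)$, whose law depends only on $(s,n,a)$. The next state is drawn from a kernel $p(\cdot|s,a)$ that does not depend on the phase. Both $r$ and $p$ are unknown.

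For any integer $q\ge1$, the $q$-augmented MDP has state space $\mathcal S\times\Z_q$ and moves from $(s,n)$ to $(s',n+1)$ with probability $p(s'|s,a)$. Let $d_q(z,z')$ be the least expected time to reach $z'$ from $z$ in this MDP, and put $D_q=\max_{z,z'}d_q(z,z')$. Thus $D_1$ is the usual diameter. The case $q=N$ is the augmented MDP (AMDP) of \cite{ac22}, and $\Da=D_N$. Fix an integer $D\ge D_1$ and define
\[
L=\min\{S,2D+2\},\qquad \Dr=\max\{D_q:\ q\mid N,\ 1\le q\le L\}.
\]
We call $\Dr$ the \emph{resonant diameter}. We call $N$ \emph{rough} if it has no divisor in $[2,L]$. In that case $\Dr=D_1$.

If $\Da<\infty$, the optimal average reward $\rho^*$ of the AMDP is constant, and there is a bias function $h$ with \cite{puterman}
\begin{equation}\label{eq:opt}
\rho^*+h(s,n)=\max_a\Big\{r((s,n),a)+\sum_{s'}p(s'|s,a)h(s',n+1)\Big\}.
\end{equation}
We write $\spn(h)=\max h-\min h$ and $z_t=(s_t,n_t)$. The regret is
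\[
\Delta(T)=T\rho^*-\E\sum_{t=1}^T r(z_t,a_t).
\]
Let $\mathcal C=\mathcal C(S,A,D,N)$ be the class of instances with at most $S$ states, at most $A$ actions, $D_1\le D$ and $\Da<\infty$. Let $\Delta^*(T)$ be the minimax regret over $\mathcal C$. Throughout, $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only universal constants, which we do not optimize.

\begin{remark}
If the kernel may also vary arbitrarily with the phase, the diameters of the individual kernels do not bound $\Da$ for any $N$. Let phase $n$ rotate the state space $\Z_3$ by $c_n\in\{1,2\}$, where $3\mid\sum_n c_n$. Each kernel has diameter $2$, yet $\Da=\infty$.
\end{remark}

\section{The proposed algorithm}
\subsection{Pooled-UCB algorithm}
Algorithm~\ref{alg:main} estimates a reward for each state, phase and action, but only one transition vector for each state and action. Put $\iota=\log(7S^2ANT^2)$ and $\gamma=1-1/T$.

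\begin{algorithm}[H]
\caption{Pooled-UCB}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $S,A,N,T$ and a span bound $H\ge1$.
\FOR{episode $k=1,2,\dots$}
\STATE \textbf{1. Estimate.} Let $c(s,a)$ and $c(s,n,a)$ count the earlier plays of $(s,a)$ at any phase and at phase $n$, with zero counts replaced by $1$. Let $\hat p(\cdot|s,a)$ and $\hat r((s,n),a)$ be the empirical kernel and mean reward (uniform and zero if there are no data).
\STATE \textbf{2. Plan.} Compute the fixed point $V_k$ of the operator $\mathcal T$ in \eqref{eq:T}.
\STATE \textbf{3. Act.} Play $a_t\in\arg\max_a Q_{V_k}(z_t,a)$. End the episode when the total number of plays of $(s_t,a_t)$ or of $(s_t,n_t,a_t)$ becomes one of $1,2,4,\dots$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Optimistic planning}
Let $\mathcal P(s,a)$ be the set of distributions $\tilde p$ on the support of $\hat p=\hat p(\cdot|s,a)$ such that $\sum_{s'}(\tilde p(s')-\hat p(s'))^2/\hat p(s')\le4\iota/c(s,a)$. Define
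\begin{align}
Q_V((s,n),a)&=\hat r((s,n),a)+\sqrt{\frac{\iota}{c(s,n,a)}}+\frac{9H\iota}{c(s,a)}+\gamma\max_{\tilde p\in\mathcal P(s,a)}\sum_{s'}\tilde p(s')V(s',n+1),\nonumber\\
(\mathcal TV)(z)&=\min\Big\{\max_aQ_V(z,a),\ H+\min_{z'}\max_aQ_V(z',a)\Big\}.\label{eq:T}
\end{align}
The operator $\mathcal T$ is monotone, and $\mathcal T(V+c)=\mathcal TV+\gamma c$ for constants $c$. Hence it is a contraction in the supremum norm. Solving a clipped, discounted optimistic equation in each episode is the design of \cite{zamir}, which builds on \cite{hong,mvp}. The use of a $\chi^2$ ball to produce a variance bonus comes from \cite{namkoong}.

\subsection{Analysis}
The first theorem supplies the input $H$.

\begin{theorem}\label{thm:diam}
For every period $N$,
\[
\Dr\le \Da\le C\,(\Dr+ND+NL^2).
\]
If $\Dr<\infty$, every solution of \eqref{eq:opt} satisfies $\spn(h)\le C\,(\Dr+NL^2)$.
\end{theorem}
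\begin{proof}See Appendix~\ref{app:diam}.\end{proof}

\begin{theorem}\label{thm:alg}
If $\Da<\infty$ and $H\ge\max\{1,\spn(h)\}$, the regret of Pooled-UCB satisfies
\[
\Delta(T)\lesssim\iota\sqrt{(H+N)SAT}+\iota^2HSA(S+N).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\begin{remark}
For ten states and the $N=8760$ hours of a year, the only quantities that can make $\Da$ much larger than $N(D+S^2)$ are $D_6$, $D_8$ and $D_{10}$. Theorem~\ref{thm:diam} also applies without control. If a Markov chain $P$ has expected hitting times at most $D$ and $N$ is rough, then $P^N$ has expected hitting times $O(D+\min\{S,D\}^2)$, uniformly in $N$.
\end{remark}

\section{Lower bounds and comparison}
\subsection{Minimax regret}
\begin{theorem}\label{thm:lower}
(a) Let $A,T\ge2$, and suppose that $N$ has a prime factor at most $\min\{S,D+1\}$. Then $\sup_{\mathcal C}\Da=\infty$ and $\Delta^*(T)\ge T/15$. This remains true if $T\rho^*$ is replaced by the optimal expected $T$-step reward from the initial state.

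(b) Let $S,A\ge10$ and $D\ge20\max\{1,\log_AS\}$, and let $N$ be rough. Then $\sup_{\mathcal C}\Da\gtrsim N(D+L^2)$. For $T\ge CSA(D+NL^4)$,
\[
\Delta^*(T)\gtrsim\sqrt{(D+NL^2)SAT}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}\label{cor:main}
Let $A\ge2$. The following are equivalent: $\Delta^*(T)=o(T)$; $\sup_{\mathcal C}\Da<\infty$; every prime factor of $N$ exceeds $\min\{S,D+1\}$. Under the assumptions of Theorem~\ref{thm:lower}(b), and for $T$ above a fixed polynomial in $S,A,D,N$,
\[
\sup_{\mathcal C}\Da\asymp N\big(D+\min\{S,D\}^2\big),\qquad
\Delta^*(T)=\tilde\Theta\Big(\sqrt{\big(D+N\min\{S,D\}^2\big)SAT}\Big).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

In particular, for $D\le S$ the rate is $D\sqrt{NSAT}$. It is linear in the diameter, whereas the stationary rate grows as $\sqrt D$.

\subsection{Regret of earlier algorithms}
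Take $N$ rough and $D\asymp S$. By Theorem~\ref{thm:diam} and Appendix~\ref{app:ring}, the worst-case values of $\Da$ and $\spn(h)$ are both of order $NS^2$. The table gives the leading terms of the resulting guarantees, without logarithms. The first three rows also allow periodic kernels.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Algorithm & Regret bound & Worst case over $\mathcal C$\\\hline
PUCRL2 \cite{ac22} & $\Da SN\sqrt{AT}$ & $N^2S^3\sqrt{AT}$\\
PUCRLB \cite{ac23} & $\Da S\sqrt{NAT}$ & $N^{3/2}S^3\sqrt{AT}$\\
\cite{zhangji,boone,zamir} on the AMDP & $\sqrt{\spn(h)NSAT}$ & $NS^{3/2}\sqrt{AT}$\\
Pooled-UCB & $\sqrt{(H+N)SAT}$ & $N^{1/2}S^{3/2}\sqrt{AT}$ (optimal)\\\hline
\end{tabular}
\end{center}

\section{Conclusion}
With fixed dynamics and periodic rewards, small divisors of the period are the only obstruction to uniform learning. In their absence we have determined the worst-case augmented diameter up to constants, and the minimax regret up to logarithms. Our upper bounds hold for every period, but the term $NL^2$ is shown to be necessary only for rough ones. Its best form for periods with many small divisors remains open, as do the optimal lower-order terms of the regret.

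\appendices
\section{PROOF OF THEOREM \ref{thm:diam}}\label{app:diam}
The phases of successive returns to a state form a random walk on $\Z_N$. Appendix~\ref{app:walk} bounds the hitting times of this walk, and Appendix~\ref{app:loop} shows that large divisors of $N$ cannot trap it. Appendix~\ref{app:phase} uses control to deal with the small divisors. Appendix~\ref{app:hub} passes from states with short return times to all states.

\subsection{A random walk with positive steps}\label{app:walk}
\begin{lemma}\label{lem:walk}
There is a universal $C_0\ge1$ with the following property. Let $R$ be a positive integer random variable with mean $\mu$, and put $\eta(q)=\PP(q\nmid R)$. Let $N\ge1$ and $M\ge N\mu$. Suppose that $\eta(q)\ge\min\{1/4,q^2/M\}$ for every divisor $q>1$ of $N$. Then the random walk on $\Z_N$ with independent steps distributed as $R$ has all expected hitting times at most $C_0M$.
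\end{lemma}

\begin{proof}
Let $\Gamma=(\frac1N\Z)/\Z$, and put $w(\theta)=1-\E e^{2\pi i\theta R}$. Then $\re w\ge0$. By hypothesis the walk is irreducible, and $w(\theta)\ne0$ for $\theta\in\Gamma\setminus\{0\}$. The function
\[
v(n)=\sum_{\theta\in\Gamma\setminus\{0\}}\frac{1-e^{2\pi in\theta}}{w(\theta)}
\]
satisfies $v(0)=0$ and $v(n)=1+\E v(n+R)$ for $n\ne0$. It is therefore the expected hitting time of $0$ from $n$, and
\begin{equation}\label{eq:fourier}
v(n)\le v(n)+v(-n)\le4\sum_{\theta\ne0}\re\frac1{w(\theta)}.
\end{equation}

\emph{Step 1: large values of $|w|$.} Put $\varepsilon=1/(16N)$. If $|w|>\varepsilon$, then $\re(1/w)\le4\re(1/(w+\varepsilon))$. Let $\Sigma_k$ be the sum in $\Z$ of the first $k$ steps. Let $K$ be independent of the steps, with $\PP(K>k)=(1+\varepsilon)^{-k-1}$ for $k\ge0$, so that $\E K=1/\varepsilon$. Expanding a geometric series gives
\[
\sum_{\theta\in\Gamma}\frac1{w(\theta)+\varepsilon}=N\,\E\,\#\{0\le k<K:N\mid\Sigma_k\}\le N+\E\Sigma_K\le17N\mu,
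\]
because $\Sigma_k$ is strictly increasing. Every summand has nonnegative real part. So the frequencies with $|w|>\varepsilon$ contribute $O(M)$ to \eqref{eq:fourier}.

\emph{Step 2: frequencies near zero.} Let $b$ maximize the upper semicontinuous function $u\mapsto\PP(R\ge u)+\frac18\sqrt{u/\mu}$ on $[1,4\mu]$. Comparison with $u=1$ gives $\PP(R\ge b)\ge3/4$, and hence $b\le4\mu/3$. Define the nondecreasing function
\[
\Psi(u)=\E\min\{R,u\}^2+\mu^{1/2}\min\{4\mu,u\}^{3/2}.
\]
For every $x>0$,
\begin{equation}\label{eq:psi}
\sum_{j\ge1}\Psi(x/j)\le\int_0^\infty\Psi(x/t)\,dt=2\mu x+6\mu x=8\mu x.
\end{equation}
We claim that
\begin{equation}\label{eq:low}
\frac1{|w(\theta)|}\le\frac{2N}b+\frac{16\Psi(1/\theta)}{b^2}\qquad\text{whenever }\frac1N\le\theta\le\frac1{4b}.
\end{equation}
Put $u=1/(2\theta)\in[2b,N/2]$. Suppose first that $u\le4\mu$. The choice of $b$ gives
\[
\PP(b\le R<u)\ge\frac{\sqrt u-\sqrt b}{8\sqrt\mu}\ge\frac1{32}\sqrt{u/\mu}.
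\]
On this event $1-\cos(\pi R/u)\ge2b^2/u^2$. Thus $|w(\theta)|\ge b^2/(16u^{3/2}\mu^{1/2})$, which implies \eqref{eq:low}.

Suppose now that $u>4\mu$, so that $\PP(b\le R\le u)\ge1/2$. Put $\kappa=\max\{1,u\PP(R>u)/b\}$ and $f(x)=\sin x+\kappa(1-\cos x)$. Then $f(x)\ge2x/\pi$ on $[0,\pi]$, and $f\ge\kappa-\sqrt{1+\kappa^2}\ge-1/(2\kappa)$ everywhere. Hence
\[
2\kappa|w(\theta)|\ge\E f(\pi R/u)\ge\frac bu-\frac{\PP(R>u)}{2\kappa}\ge\frac b{2u}.
\]
This gives $1/|w(\theta)|\le4u/b+4u^2\PP(R>u)/b^2$, and \eqref{eq:low} follows.

\emph{Step 3: small values of $|w|$.} We use sumsets of level sets, an idea due to Hal\'asz \cite{halasz}. The function $|w|^{1/2}$ is even and subadditive, as for any negative definite function \cite{berg}. Indeed,
\[
w(\theta+\theta')=w(\theta)+w(\theta')-\E(1-e^{2\pi i\theta R})(1-e^{2\pi i\theta'R}),
\]
and the last term has modulus at most $2|w(\theta)w(\theta')|^{1/2}$ by Cauchy--Schwarz.

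Order the nonzero frequencies so that $\lambda_j=|w(\theta_j)|$ is nondecreasing. Fix $j$ with $\lambda_j\le\varepsilon$. Let $\Lambda=\{0,\pm\theta_1,\dots,\pm\theta_j\}$, and let $q>j$ be the order of the subgroup $\langle\Lambda\rangle$ that it generates. The $k$-fold sumset $k\Lambda$ satisfies
\begin{equation}\label{eq:growth}
|w|\le k^2\lambda_j\ \text{ on }k\Lambda,\qquad |k\Lambda|\ge\min\{q,kj/3\}.
\end{equation}
For the second claim, suppose that $k\Lambda\ne\langle\Lambda\rangle$, and take a geodesic $0=g_0,\dots,g_k$ in the Cayley graph of $\Lambda$. The sets $g_i+\Lambda$ with $3\mid i$ and $i<k$ are disjoint subsets of $k\Lambda$.

If $q\le20b$, take $k=\lceil3q/j\rceil\le4q/j$, so that $k\Lambda=\langle\Lambda\rangle$. The average of $w$ over this subgroup is $\eta(q)$. Since $q^2\le20bN\lesssim M$,
\[
\frac1{\lambda_j}\le\frac{16q^2}{j^2\eta(q)}\le\frac{16\max\{4q^2,M\}}{j^2}\lesssim\frac M{j^2}.
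\]

If $q>20b$, take $k=\lceil60b/j\rceil$, so that $m=|k\Lambda|\ge\max\{20b,j\}$. Divide the circle into $\lceil4b\rceil\le5b$ equal arcs. Some arc contains at least $m/(5b)\ge4$ points of $k\Lambda$. The difference $\theta\in2k\Lambda$ of its two extreme points satisfies $m/(10bN)\le\theta\le1/(4b)$. By \eqref{eq:low} and \eqref{eq:growth},
\[
\frac1{\lambda_j}\le4k^2\Big(\frac{2N}b+\frac{16\Psi(10bN/m)}{b^2}\Big).
\]
For $j\le60b$ we have $k\le120b/j$ and $\Psi(10bN/m)\le\Psi(N)\le8N\mu$, so again $1/\lambda_j\lesssim M/j^2$. For $j>60b$ we have $k=1$ and $8N/b\le1/(2\lambda_j)$, so $1/\lambda_j\le128\Psi(10bN/j)/b^2$.

Summing these bounds with \eqref{eq:psi} gives $\sum_{j:\lambda_j\le\varepsilon}1/\lambda_j\lesssim M+N\mu/b\lesssim M$. Together with Step 1, this bounds \eqref{eq:fourier}.
\end{proof}

\subsection{Dealing with large divisors}\label{app:loop}
\begin{lemma}\label{lem:loop}
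Let $R$ be the return time to a recurrent state $x$ of a Markov chain with $S$ states. Then $\PP(q\mid R)\le1/2$ for every integer $q>S$.
\end{lemma}
\begin{proof}
Erase loops chronologically from the excursion $X_1,\dots,X_R=x$, as in \cite{lawler}. This leaves distinct states $y_1,\dots,y_\ell=x$, with $1\le\ell\le S$. The excursions with this erasure are obtained, each exactly once, by inserting at each $y_i$, $i<\ell$, a closed walk that avoids $x,y_1,\dots,y_{i-1}$. Such a walk is a concatenation of first-return loops. Let $F_i(\zeta)$ be the sum of $\PP(\text{loop})\zeta^{\text{length}}$ over these loops.

Condition on an erasure of positive probability. Then $F_i(1)<1$, and $R-\ell$ has generating function
\[
\prod_{i<\ell}\frac{1-F_i(1)}{1-F_i(\zeta)}.
\]
The power series $-\log(1-F_i)$ has nonnegative coefficients. Hence $R-\ell$ has the law of $Y_1$, where $(Y_t)$ is an integer-valued compound Poisson process with $Y_0=0$.

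Suppose that $Y_1\bmod q$ has an atom of mass greater than $1/2$. Convolution cannot increase the largest atom. So for every $t\in[0,1]$, the law of $Y_t\bmod q$ has a unique atom of mass greater than $1/2$. These laws are continuous in $t$, so the location of the atom is constant, and equals $0$. Since $q\nmid\ell$, we conclude that $\PP(Y_1\equiv-\ell\bmod q)\le1/2$. Average over the erasure.
\end{proof}

\subsection{Setting the phase at one state}\label{app:phase}
The least mean return time to $x$ is
\[
\mu(x)=1+\min_a\sum_yp(y|x,a)d_1(y,x)\le D_1+1.
\]
It is attained by a stationary deterministic policy, which plays a minimizing action at $x$ and a shortest-path action elsewhere.

\begin{lemma}\label{lem:phase}
For all $z$ and $(x,n)$, we have $d_N(z,(x,n))\lesssim\Dr+N\mu(x)^2$.
\end{lemma}
\begin{proof}
Let $R$ be the return time to $x$ under this policy. Put $\mu=\mu(x)$, $\eta(q)=\PP(q\nmid R)$ and $M=8N\mu$. Lemma~\ref{lem:loop} and Markov's inequality give
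\begin{equation}\label{eq:big}
\eta(q')\ge1/2\qquad\text{for all }q'>\min\{S,2\mu\}.
\end{equation}
Let $q$ be the largest divisor of $N$ with $q\le\min\{S,2\mu\}$ and $\eta(q)\le q^2/M$. It exists because $1$ qualifies. Note that $q\le L$ and $\eta(q)\le1/4$.

Let $R'$ have the law of $R/q$ given $q\mid R$. Put $N'=N/q$ and $M'=2M/q^2\ge8$. Since $\E R'\le4\mu/(3q)$, we have $M'\ge N'\E R'$. For a divisor $j>1$ of $N'$,
\[
\PP(j\nmid R')\ge\eta(qj)-\eta(q).
\]
If $qj>\min\{S,2\mu\}$, this is at least $1/4$ by \eqref{eq:big}. Otherwise it is at least $(j^2-1)q^2/M\ge j^2/M'$, by maximality of $q$. So Lemma~\ref{lem:walk} applies to $(R',N',M')$.

Put $k=\lceil2C_0M'\rceil\le3C_0M'$, and consider the following attempt. First reach $x$ at a phase congruent to $n$ modulo $q$, in expected time at most $D_q$. Then make $k$ excursions from $x$. Their lengths are all divisible by $q$ with probability
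\[
(1-\eta(q))^k\ge e^{-2k\eta(q)}\ge e^{-12C_0}.
\]
Given this event, the lengths divided by $q$ are independent copies of $R'$. By Lemma~\ref{lem:walk} and Markov's inequality, $(x,n)$ is then visited with probability at least $1/2$.

From any starting point, an attempt thus has expected length at most $D_q+k\mu\lesssim\Dr+N\mu^2$, and succeeds with probability at least $e^{-12C_0}/2$. Repeat until success.
\end{proof}

\subsection{Completing the proof}\label{app:hub}
Call $x$ a \emph{hub} if $\mu(x)\le2S$. Since also $\mu(x)\le D+1$, a hub has $\mu(x)\le2L$.

\begin{lemma}\label{lem:hub}
From any state, every policy reaches a hub in expected time at most $D_1$.
\end{lemma}
\begin{proof}
For all $x,y,a$, the shortest-path equations give
\[
\sum_{y'}p(y'|y,a)d_1(y',x)\ge d_1(y,x)-1+\mu(x)\one\{y=x\}.
\]
Let $\Phi(y)=S^{-1}\sum_{x\text{ not a hub}}d_1(y,x)\in[0,D_1]$. Outside the hubs, every action increases $\Phi$ in expectation by at least $(2S-S)/S=1$. Apply optional stopping.
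\end{proof}

Let $D_{hub}$ be the largest value of $d_N(z,(x,n))$ with $x$ a hub. Lemma~\ref{lem:phase} gives $D_{hub}\lesssim\Dr+NL^2$.

\emph{Diameter.} If $q\mid N$, the AMDP projects onto the $q$-augmented MDP, so $D_q\le\Da$. For the upper bound, let the target be $(s,n)$, where $s$ is not a hub. Starting from $(s,n)$, repeat the following tour: play a fixed action until a hub is reached, then return to $s$ by a shortest-path policy. The tour lengths are i.i.d., with mean at most $2D_1$.

The phases at the ends of the tours form a random walk on $\Z_N$. Its mean return time is the order of the subgroup generated by its steps, which is at most $N$. By Wald's identity, some tour ends at $(s,n)$ within expected time $2ND_1$. A hub is visited before this happens. Therefore $d_N((x,n'),(s,n))\le2ND_1$ for some hub $x$ and phase $n'$. It follows that $\Da\le D_{hub}+2ND_1$.

\emph{Span.} By \eqref{eq:opt}, no action increases $h$ by more than $1$ in expectation. Hence $h(x,n)\le\min h+D_{hub}$ for every hub $x$ and every $n$. A maximizing action in \eqref{eq:opt} decreases $h$ by at most $1$ in expectation. Play such actions until a hub is reached. Lemma~\ref{lem:hub} gives $\max h\le D_1+\min h+D_{hub}$, and $D_1\le\Dr$. \qed

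\section{PROOF OF THEOREM \ref{thm:alg}}\label{app:alg}
The argument follows the variance recursion of \cite{mvp,zamir}. Normalize $h$ so that $\min h=0$. We write $pf$ and $\V(p,f)$ for the mean and variance of $f$ under $p$.

\subsection{Confidence bounds and optimism}
Fix $(s,n,a)$, and abbreviate $c=c(s,a)$, $c'=c(s,n,a)$ and $f=h(\cdot,n+1)$. Call an episode \emph{good} if, for all $(s,n,a)$ and $s'$,
\begin{align}
|\hat r-r|&\le\sqrt{\iota/c'},&|\hat p(s')-p(s')|&\le\sqrt{2p(s')\iota/c}+\iota/c,\label{eq:conf1}\\
(\hat p-p)f&\le\sqrt{2\iota\V(p,f)/c}+H\iota/c,&(p-\hat p)f&\le\sqrt{4\iota\V(\hat p,f)/c}+5H\iota/c.\label{eq:conf2}
\end{align}
Each inequality is trivial when its count is $1$. For a fixed larger sample size, the first three fail with probability at most $2e^{-\iota}$, $2e^{-\iota}$ and $e^{-\iota}$, by Hoeffding's and Bernstein's inequalities. The fourth follows from \cite[Theorem 4]{maurer}. That result states that, for $c$ i.i.d.\ samples in $[0,1]$ with unbiased sample variance $\hat\sigma^2$, the mean exceeds the sample mean by more than $\sqrt{2\hat\sigma^2\iota/c}+7\iota/(3(c-1))$ with probability at most $2e^{-\iota}$.

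By a union bound, all episodes are good except with probability $SAT(2S+5N)e^{-\iota}\le1/T$. Let $\tau$ be the starting time of the first bad episode, or $T+1$ if there is none. The event $\{t<\tau\}$ is determined before step $t$. All sums over $t$ below are restricted to $t<\tau$.

Put $\varrho=4\iota/c$. For any $f$ with $\spn(f)\le H$,
\begin{equation}\label{eq:chi}
\sqrt{\varrho\V(\hat p,f)}-\varrho H\le\max_{\tilde p\in\mathcal P(s,a)}(\tilde p-\hat p)f\le\sqrt{\varrho\V(\hat p,f)}.
\end{equation}
The upper bound is Cauchy--Schwarz. For the lower bound, take $\tilde p=\hat p$ if $\V(\hat p,f)<\varrho H^2$. Otherwise take $\tilde p(s')=\hat p(s')\big(1+\sqrt{\varrho/\V(\hat p,f)}\,(f(s')-\hat pf)\big)$.

Let $U=h+T\rho^*-H$. In a good episode, \eqref{eq:conf1}--\eqref{eq:chi} give $Q_U\ge r+\gamma pU$. By \eqref{eq:opt},
\[
\max_aQ_U(\cdot,a)\ge\rho^*+h-H/T+\gamma(T\rho^*-H)=U.
\]
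Since $\spn(U)\le H$, it follows that $\mathcal TU\ge U$. By monotonicity $V_k\ge U$, and so $(1-\gamma)\min V_k\ge\rho^*-H/T$.

\subsection{Regret in one step}
For $t$ in episode $k$, put $\bar V_t=V_k-\min V_k\in[0,H]$ and $F_t=\bar V_t-h+H\in[0,2H]$. Let $P_t$ and $\V_t$ denote the mean and variance over the next augmented state, given $(z_t,a_t)$. Let $c_t,c_t'$ be the counts that the episode uses for $(z_t,a_t)$.

The entrywise bound in \eqref{eq:conf1} implies $\hat p(s')\le2p(s')+2\iota/c_t$. Together with Cauchy--Schwarz, it gives
\[
\V(\hat p,\bar V_t)\le4\V_t(h)+4\V_t(F_t)+\frac{2SH^2\iota}{c_t},\qquad
(\hat p-p)F_t\le\sqrt{\frac{2S\iota\V_t(F_t)}{c_t}}+\frac{2SH\iota}{c_t}.
\]
Insert these bounds, \eqref{eq:conf1}--\eqref{eq:chi} and optimism into $V_k(z_t)\le Q_{V_k}(z_t,a_t)$. We obtain
\begin{equation}\label{eq:step}
\rho^*-r(z_t,a_t)+\bar V_t(z_t)-P_t\bar V_t\le\beta_t:=C\bigg(\frac HT+\sqrt{\frac\iota{c_t'}}+\sqrt{\frac{\iota\V_t(h)}{c_t}}+\sqrt{\frac{S\iota\V_t(F_t)}{c_t}}+\frac{SH\iota}{c_t}\bigg).
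\end{equation}
By \eqref{eq:opt}, $\rho^*-r(z_t,a_t)+h(z_t)-P_th\ge0$. Consequently
\begin{equation}\label{eq:drift}
F_t(z_t)-P_tF_t\le\beta_t,\qquad P_th-h(z_t)\le1.
\end{equation}

\subsection{Completing the proof}
The number of episodes is at most $m=1+2SAN(1+\log_2T)\lesssim SAN\iota$. At the $i$-th play of a pair or triple, the count in use is at least $i/2$. Hence $\sum_t1/c_t\lesssim SA\iota$ and $\sum_t1/c_t'\lesssim SAN\iota$.

If $0\le f\le B$ and $f(z_t)-P_tf\le\beta$ with $\beta\ge0$, then
\[
\V_t(f)=P_t(f^2)-(P_tf)^2\le P_t(f^2)-f(z_t)^2+2B\beta.
\]
Apply this to $H-h$ and to $F_t$, using \eqref{eq:drift}. The squares telescope in expectation, over the whole run in the first case and within each episode in the second. With $\mathcal B=\E\sum_t\beta_t$, we get
\[
\E\sum_t\V_t(h)\le H^2+2HT,\qquad\E\sum_t\V_t(F_t)\le4H^2m+4H\mathcal B.
\]
Cauchy--Schwarz now yields
\[
\mathcal B\lesssim\iota\sqrt{SANT}+\iota\sqrt{SA(H^2+HT)}+\iota\sqrt{S^2A(H^2m+H\mathcal B)}+\iota^2HS^2A.
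\]
Solving gives $\mathcal B\lesssim\iota\sqrt{(H+N)SAT}+\iota^2HS^2A+Hm$. Finally, summing \eqref{eq:step} gives $\Delta(T)\le\mathcal B+Hm+T\PP(\tau\le T)$. \qed

\section{PROOF OF THEOREM \ref{thm:lower} AND COROLLARY \ref{cor:main}}\label{app:lower}
\subsection{Periods with a small prime factor}
Let $q\mid N$ be a prime with $q\le\min\{S,D+1\}$. Take states $\Z_q$, initial state $0$, and two actions. Both move $s$ to $s+1$, except that one unknown action $\theta$ stays at $s$ with probability $\epsilon\in(0,1)$. The reward at phase $n$ is $\one\{s\not\equiv n\bmod q\}$. Then $D_1=q-1$, $\rho^*=1$ and $1/\epsilon\le\Da<\infty$.

No reward is earned before the first stay. A policy that knows $\theta$ plays it until the first stay, and plays the other action afterwards. Its expected reward at step $t+1$ is $1-(1-\epsilon)^t$.

Now fix a learner and its internal randomness. Let $t_1+t_2=t$ count its two actions along the trajectory without stays. For uniformly random $\theta$, this trajectory has probability
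\[
\tfrac12\big((1-\epsilon)^{t_1}+(1-\epsilon)^{t_2}\big)\ge(1-\epsilon)^{t/2}.
\]
Choose $1-\epsilon=4^{-1/T}$. The learner falls behind the informed policy by at least $\sum_{t=0}^{T-1}(2^{-t/T}-4^{-t/T})$. At least $T/3$ of these terms have $t\ge T/2$, and each of those exceeds $1/5$. This proves (a).

\subsection{A ring that keeps pace with the clock}\label{app:ring}
Assume now the hypotheses of (b). Put
\[
\ell=\min\{S,\lfloor D/5\rfloor\},\qquad W=\lfloor S/\ell\rfloor,\qquad S'=\ell W\ge S/2.
\]
Then $\ell\ge4$ and $L/14\le\ell\le L<N$. Since $N$ is rough, there are integers $\xi,\zeta$ with $\xi N-\zeta\ell=1$.

The states are the pairs $(y,j)\in\Z_\ell\times\Z_W$. Each action moves $y$ to $y+\xi$, except that with probability $1/N$ it \emph{slips} and moves $y$ to $y+\xi-1$. There are $B=\lfloor A/2\rfloor$ \emph{steering} actions $i=0,\dots,B-1$, which send $j$ to $Bj+i$. The other $A'=A-B\ge5$ actions are \emph{plain}, and redraw $j$ uniformly.

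Put $k=\lceil\log_BW\rceil\le\min\{W-1,D/10+1\}$. Steering can produce any value of $j$ in any prescribed number of steps that is at least $k$. Also, $\xi$ generates $\Z_\ell$. So without slips, any target is reached within $k+\ell-1\le\min\{S,0.3D\}\le N-1$ steps. This succeeds with probability at least $1/e$, and hence $D_1\le0.3eD\le D$. By Theorem~\ref{thm:diam}, the instance belongs to $\mathcal C$.

Let $P_0$ be the kernel of $(y,n)$, and define
\[
\alpha(y,n)=2\pi\Big(\frac y\ell-\frac{\zeta n}N\Big),\qquad f=K\cos\alpha,\qquad K=\frac{N\ell^2}{8\pi^2}.
\]
Modulo $2\pi$, one step changes $\alpha$ by $\frac{2\pi}\ell(\frac1N-\one\{\text{slip}\})$. This increment has mean zero and variance at most $4\pi^2/(N\ell^2)$. Taylor's theorem gives $|P_0f-f|\le1/4$. Since $f(0,0)-f(\lfloor\ell/2\rfloor,0)\ge K$, optional stopping gives $\Da\ge4K\gtrsim NL^2$.

Give the plain actions the deterministic reward $\frac12+f-P_0f\in[\frac14,\frac34]$, and give the steering actions $\frac14$ less. Then $h=f$ solves \eqref{eq:opt}, so the span is also of order $NL^2$.

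For the term $ND$, take a two-state chain that moves from $1$ to $2$ with probability $1/D$, otherwise stays at $1$, and always returns from $2$ to $1$. It has $D_1=D$. Starting from $(1,0)$, it can hit $(2,0)$ only once every $N$ steps, with conditional probability at most $1/D$. Thus $\Da\ge ND$. This proves the diameter claim in (b).

\subsection{Hiding one action in each state}
In each state $s$ of the ring, choose a plain action $\theta(s)$ uniformly and independently. Raise its slip probability to $1/N+\delta$, where $\delta=c_1\sqrt{SA/(NT)}$, and keep the rewards unchanged. The steering actions are unaffected, so the instance stays in $\mathcal C$.

We first fix a small constant $c_1\le1$, and then assume $T\ge C_2SAN\ell^4$ for a large constant $C_2$. This gives $\delta\le1/(\sqrt{C_2}N\ell^2)\le1/N$. Compared with an ordinary step, a slip changes the next value of $f$ by
\[
g=G\sin\Big(\alpha+\frac{2\pi}{\ell N}-\frac\pi\ell\Big),\qquad G=2K\sin\frac\pi\ell\asymp N\ell.
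\]
For large $C_2$ we have $\delta G\le1/4$. Let $n_{st}$ be the number of steering actions played. For every policy, telescoping gives
\begin{equation}\label{eq:id}
\E\sum_{t\le T}r(z_t,a_t)=\frac T2+\E[f(z_1)-f(z_{T+1})]+\delta\,\E\sum_{t\le T}g(z_t)\one\{a_t=\theta(s_t)\}-\frac14\E n_{st}.
\end{equation}

Let $u=\max\{g,0\}/G$, and let $\bar u$ be its uniform average over $(y,n)$. Since $\max\{x,0\}\ge(x+x^2)/2$ on $[-1,1]$, we have $\bar u\ge1/4$.

The kernel $P_0$ preserves the uniform law. It is the AMDP of a one-action MDP with $\ell$ states and diameter at most $e\ell$. Theorem~\ref{thm:diam} with reward $u$ therefore gives a function $\chi$ with $u=\bar u+\chi-P_0\chi$ and $\spn(\chi)\lesssim N\ell^2$. Under any action, the law of the next $(y,n)$ is within total variation $\delta$ of $P_0$. So every policy satisfies
\begin{equation}\label{eq:avg}
\Big|\E\sum_{t\le T}u(z_t)-T\bar u\Big|\le\spn(\chi)(1+\delta T)\le0.01T.
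\end{equation}
The same holds for longer horizons with $\delta$ fixed.

Consider the policy that plays $\theta(s)$ when $g>0$, and another plain action otherwise. By \eqref{eq:id} and \eqref{eq:avg}, it shows that $\rho^*\ge\frac12+\delta G(\bar u-0.01)$. Put $X=\sum_{t\le T}u(z_t)\one\{a_t=\theta(s_t)\}$. Then every learner has
\begin{equation}\label{eq:reg}
\Delta(T)\ge\delta G\big[(\bar u-0.01)T-\E(X-n_{st})\big]-2K.
\end{equation}

\subsection{Bounding the use of the hidden actions}
Let $m=\lceil2100T/S'\rceil$. Call the first $m$ visits to each state \emph{early}, and the others \emph{late}.

\emph{Late visits.} For $t\ge2$, draw independent uniform variables $J_t\in\Z_W$, and use $J_t$ as the new second coordinate when $a_{t-1}$ is plain. Let $\nu_y$ and $\nu_s$ count the times $2\le t\le T$ with $y_t=y$ and with $(y_t,J_t)=s$. The number of late visits is at most $1+n_{st}+\sum_s(\nu_s-m)^+$.

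Between slips, each $y$ occurs once in $\ell$ steps. So $\nu_y$ is at most $T/\ell+1$ plus the number of slips, which is dominated by a $\mathrm{Bin}(T,2/N)$ variable. As $\ell\le N\le T$, this gives $(\E\nu_y^2)^{1/2}\le6T/\ell$. For $s=(y,j)$, the difference $\nu_s-\nu_y/W$ is a martingale sum with second moment at most $6T/S'$. Hence $(\E\nu_s^2)^{1/2}\le9T/S'$. Using $(x-m)^+\le x^2/(4m)$, we get
\[
\sum_s\E(\nu_s-m)^+\le\frac{81T^2}{4mS'}\le0.01T.
\]

\emph{Early visits.} For a plain action $a$, let $X_{s,a}$ be the sum of $u(z_t)$ over the early visits to $s$ at which $a$ is played. Put $Y_{s,a}=X_{s,a}-\frac1{A'}\sum_{a'}X_{s,a'}\in[-m,m]$, so that $\sum_aY_{s,a}=0$.

Fix $\theta$ outside $s$, and stop the history at the action of the $m$-th visit to $s$, or at time $T$. Let $\PP_a$ be its law when $\theta(s)=a$, and let $\PP_0$ be its law when no action at $s$ is modified. The divergence between Bernoulli laws with means $1/N$ and $1/N+\delta$ is at most $2N\delta^2$. By the chain rule, $\sum_a\mathrm{KL}(\PP_0\|\PP_a)\le2mN\delta^2$. Pinsker's and Jensen's inequalities give
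\[
\frac1{A'}\sum_a\E_aY_{s,a}=\frac1{A'}\sum_a(\E_a-\E_0)Y_{s,a}\le2m\sqrt{mN\delta^2/A'}\lesssim c_1T/S'.
\]
For small $c_1$, the sum of these bounds over $s$ is at most $0.01T$. Averaging over $\theta$ and using \eqref{eq:avg}, we conclude that
\[
\E(X-n_{st})\le\tfrac15(\bar u+0.01)T+0.02T+1.
\]

\subsection{Completing the proofs}\label{app:cor}
Substitute the last bound into \eqref{eq:reg}. For some $\theta$, and for $C_2$ large enough,
\[
\Delta(T)\ge\delta G(0.168T-1)-2K\gtrsim L\sqrt{NSAT}.
\]
For the remaining term we use \cite[Theorem 5]{jaksch}. It states that if $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every learner has expected regret at least $0.015\sqrt{DSAT}$ on some stationary MDP with $S$ states, $A$ actions and diameter at most $D$. Since $N$ is rough, Theorem~\ref{thm:diam} places this MDP in $\mathcal C$. Taking the larger of the two bounds proves Theorem~\ref{thm:lower}(b). \qed

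We turn to Corollary~\ref{cor:main}. Let $q_0$ be the least prime factor of $N$. If $q_0\le\min\{S,D+1\}$, all three statements fail by Theorem~\ref{thm:lower}(a). If $q_0>S$, then $N$ is rough, and Theorem~\ref{thm:diam} bounds $\Da$ over $\mathcal C$.

If $q_0>D+1$, consider the return time of Appendix~\ref{app:phase} at any state. Markov's inequality gives $\eta(q)\ge\eta_0:=1-(D+1)/q_0>0$ for every divisor $q>1$ of $N$. Lemma~\ref{lem:walk} applies with $M=N(D+1)+N^2/\eta_0$, and Wald's identity gives $\Da\le D+C_0M(D+1)$.

In both of the last two cases $\spn(h)\le\Da$ is bounded over $\mathcal C$, so Theorem~\ref{thm:alg} gives $\Delta^*(T)=o(T)$. The stated rates follow from Theorems~\ref{thm:diam}--\ref{thm:lower}, with $H=C(D+NL^2)$ and $L\asymp\min\{S,D\}$. \qed

\end{document}
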